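# Constrained Hardy Space Approximation: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schneck studied the minimization of $\|f-\phi\|_{L^p(K)}$ over $f\in H^\infty(\mathbb D)$ with $|f|\le g$, where $K$ is a closed subset of the circle of positive measure and $\phi$, $g$ are continuous, with $g>0$ and $|\phi|\le g$. For real symmetric data he proved the convergence of a discretization by polynomials, grids and quadrature. We give a short, self-contained proof, based on one inequality obtained by separating an open convex set from the polynomials. It works for all $1\le p\le\infty$ and needs no further hypothesis on $K$. If grid and quadrature are accurate enough for the degree, the discrete minima converge and the discrete solutions converge weakly\*. If the minimum is positive, the solutions also converge in $L^r(\partial\mathbb D)$ for every $r<\infty$. An example with $p=2$ shows that positivity cannot be omitted.

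## 1 Introduction and Motivation

Write $\mathbb D$ for the open unit disk and $H^\infty(\mathbb D)$ for the bounded analytic functions on it, identified with their boundary values on $\partial\mathbb D$. Fix $1\le p\le\infty$, a closed set $K\subset\partial\mathbb D$ of positive measure, a positive function $g\in C(\partial\mathbb D)$, and $\phi\in C(K)$ with $|\phi|\le g$ on $K$. Our subject is the problem

$$
\text{minimize }\ \|f-\phi\|_{L^p(K)}\quad\text{over}\quad B=\{f\in H^\infty(\mathbb D):|f|\le g\text{ a.e. on }\partial\mathbb D\}. \tag{H-OPT}
$$

Let $\mathcal H_N^\infty$ be the space of polynomials of degree less than $N$ with real coefficients. Schneck [11] discretizes (H-OPT) in two stages. The *semi-discrete problem* is

$$
\text{minimize }\ \|f-\phi\|_{L^p(K)}\quad\text{over}\quad B_N=B\cap\mathcal H_N^\infty. \tag{SDP}
$$

Given finite grids $\mathcal X_n\subset\partial\mathbb D$ and quadrature approximations $T_n$ of the norm, the *fully discrete problem* is

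$$
\text{minimize }\ T_n(f-\phi)\quad\text{over}\quad B_{N,n}=\{f\in\mathcal H_N^\infty:|f|\le g\text{ on }\mathcal X_n\}. \tag{FDP}
$$

We denote the infima in these three problems by $\tau$, $\tau_N$ and $\tau_{N,n}$.

### 1.1 Motivation

In filter design, $\phi$ is a target frequency response on a band $K$. Analyticity expresses causality, and $g$ limits the gain. In [11], several instances of (FDP) are solved as second-order cone programs and applied to dispersion compensating mirrors. The convergence theorem is what connects such computations to (H-OPT).

### 1.2 Related problems

The use of the Hahn–Banach and F. and M. Riesz theorems in extremal problems is classical. It goes back to Havinson and to Rogosinski and Shapiro [9]; see [6, Chapter IV]. Duality with side conditions appears in Hejhal [7], and saturation of pointwise constraints in Helton and Howe [8].

The closest work besides Schneck's is that of Baratchart, Leblond and Seyfert, who take $p=2$ and bound $|f|$ only outside $K$. They give a dual formulation in [1]. For finite unions of arcs they prove convergence of the polynomial problem in [2], using outer functions to establish saturation and to construct approximants. Danielyan [5] characterized uniform approximation on an arbitrary closed set by polynomials with a given bound. His result corresponds to the case $p=\infty$, $\tau=0$, $g$ constant of Theorem 2 below.

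### 1.3 Previous and new results

The convergence proof in [11] imports two theorems from [10]. One gives uniqueness and an extremal property of the solution. The other approximates the solution by feasible polynomials, assuming for $p=\infty$ that $K$ is a finite union of arcs. These are combined with estimates for perturbed Fourier matrices, weak compactness and, for $p=1$, a strong convergence theorem of Visintin. We use no result of [10] or [11] to prove the following.

**Theorem 1.** *Let $1\le p\le\infty$. Assume, as specified in Section 2, that the data are real symmetric, that the mesh of $\mathcal X_n$ tends to zero, and that the quadrature converges locally uniformly on each $\mathcal H^\infty_N$.*

1. *(H-OPT) has a unique solution $f^*$, and $\tau_N\to\tau$ as $N\to\infty$.*
2. *For fixed $N$, $\tau_{N,n}\to\tau_N$ as $n\to\infty$.*
3. *There are integers $n_0(N)$ such that, whenever $n(N)\ge n_0(N)$, we have $\tau_{N,n(N)}\to\tau$. Moreover, any solutions $f_N^*$ of (SDP) and $f^*_{N,n(N)}$ of (FDP) converge to $f^*$ weakly\* in $L^\infty(\partial\mathbb D)$ and strongly in $L^r(K)$ for all $1\le r<\infty$. If $\tau>0$, they converge strongly in $L^r(\partial\mathbb D)$ for all $1\le r<\infty$.*

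This recovers Theorems 3 and 5 and Corollaries 4, 8 and 9 of [11]. It removes the restrictions on $K$ made there for $p=1$ and $p=\infty$, and strengthens the convergence in both cases.

One point of formulation needs mention. Corollaries 4 and 9 of [11] do not list the hypothesis $\tau>0$. However, their proofs of strong convergence outside $K$ use the extremal property, which is stated only for $\tau>0$. Example 7 shows that the corollaries are false without this hypothesis.

The simplification comes from applying duality to the *polynomial* infimum $\lim\tau_N$ instead of $\tau$. Because $|\phi|\le g$, the singular parts of the dual measures can be discarded, and the resulting inequality holds on all of $B$. This gives $\lim\tau_N=\tau$ without constructing any approximant. The same inequality forces minimizing sequences to converge, so uniqueness and the extremal property are consequences and need no separate proof.

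Section 2 lists the assumptions and the classical facts we use. Sections 3 and 4 prove Theorem 1. Section 5 contains the example and is not needed for the proof.

## 2 Assumptions and notation

As in [11], the data are real symmetric: $K$ is invariant under conjugation, $g(\bar z)=g(z)$, and $\phi(\bar z)=\overline{\phi(z)}$. Integrals are taken with respect to $d\theta$ unless another measure is shown. We write $\|\cdot\|=\|\cdot\|_{L^p(K)}$ and let $q$ be the exponent conjugate to $p$.

The *mesh* of a grid is the length of the longest arc between consecutive grid points. We assume that $\operatorname{mesh}(\mathcal X_n)\to0$ and that, for all $N$ and $R$,

$$
\sup\bigl\{\,\bigl|T_n(f-\phi)-\|f-\phi\|\bigr| : f\in\mathcal H_N^\infty,\ \|f\|_{L^\infty(\partial\mathbb D)}\le R\bigr\}\to0\qquad(n\to\infty). \tag{1}
$$

These are the hypotheses in the form in which they are used in [11]. There, (1) is displayed for $R=1$ and applied on larger balls.

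Let $H_0^1$ be the space of functions in the Hardy space $H^1$ that vanish at the origin. If $f\in H^\infty(\mathbb D)$ and $h\in H_0^1$, then $fh\in H^1_0$, so $\int fh=0$. Besides the Hahn–Banach theorem and the usual descriptions of dual spaces, we use three classical facts.

- **(F1)** (F. and M. Riesz [6, Chapter II].) A complex measure on $\partial\mathbb D$ that annihilates all polynomials has the form $h\,d\theta$ with $h\in H_0^1$. A nonzero function in $H^1$ is nonzero almost everywhere.
- **(F2)** (Uniform convexity [4].) If $1<p<\infty$, $\|e_k\|\to t$, and $\|e_k+e_l\|\to2t$ as $k,l\to\infty$, then $(e_k)$ converges in $L^p(K)$.
- **(F3)** (Kolmogorov [6, Chapter III].) For $F\in H_0^1$ and $t>0$, the set $\{|F|>t\}$ has measure at most $Ct^{-1}\int|\Im F|$, where $C$ is an absolute constant.

Fact (F3) is needed only for conclusions at $p=1$ that go beyond [11].

## 3 Semi-discrete problem

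The sets $B_N$ are compact and increasing. Hence (SDP) has a solution, and $\tau_N$ decreases to a limit $\sigma\ge\tau$.

**Theorem 2.** *For $1\le p\le\infty$ we have $\sigma=\tau$.*

This follows from the next lemma, which is also the source of all our results on the convergence of solutions when $\tau>0$. The treatment of singular parts in its proof is in the spirit of Bishop's proof of the Rudin–Carleson theorem [3].

**Lemma 3.** *Suppose that $\sigma>0$. There are $a\in L^1(\partial\mathbb D)$ and $b\in L^q(K)$, extended by zero outside $K$, such that $\|b\|_{L^q(K)}\le1$, the function $h=a+b$ belongs to $H_0^1$ and is nonzero a.e., and*

$$
\sigma+\int_{\partial\mathbb D}\bigl(g|a|+\Re(fa)\bigr)\ \le\ \Re\int_K(\phi-f)\,b\ \le\ \|f-\phi\|\qquad\text{for all }f\in B. \tag{2}
$$

*Proof.* The set

$$
U=\{(u,v)\in C(\partial\mathbb D)\times C(K):\ |u|<g,\ \|v-\phi\|<\sigma\}
$$

is open and convex, and it contains $(0,\phi)$. It contains no pair $(f,f|_K)$ with $f$ a complex polynomial. Otherwise $\frac12\bigl(f(z)+\overline{f(\bar z)}\bigr)$ would lie in some $B_N$ and have distance less than $\sigma$ from $\phi$.

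By the Hahn–Banach theorem there are therefore measures $\mu$ on $\partial\mathbb D$ and $\nu$ on $K$, not both zero, such that $\mu+\nu$ annihilates the polynomials and $\Re\bigl(\int u\,d\mu+\int v\,d\nu\bigr)\ge0$ on $U$. Taking the infimum over $U$ gives

$$
\Re\int_K\phi\,d\nu\ \ge\ \sigma\gamma+\int g\,d|\mu|,
\qquad
\gamma=\sup\Bigl\{\Bigl|\int_K w\,d\nu\Bigr|:w\in C(K),\ \|w\|\le1\Bigr\}. \tag{3}
$$

In particular, $\gamma$ is finite. If $\gamma=0$, then $\nu=0$, and (3) gives $\mu=0$. So we may scale the measures to make $\gamma=1$.

Write $d\mu=a\,d\theta+d\mu_s$ and $d\nu=b\,d\theta+d\nu_s$ with $\mu_s,\nu_s$ singular. Then $\|b\|_{L^q(K)}\le1$. Indeed, for $p<\infty$ the measure $\nu$ defines a functional of norm one on $L^p(K)$, and for $p=\infty$ it has total variation at most one.

By (F1), $h=a+b\in H_0^1$ and $\mu_s=-\nu_s$. As $|\phi|\le g$, it follows that $\Re\int_K\phi\,d\nu_s\le\int g\,d|\mu_s|$. Subtracting this from (3), we obtain

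$$
\Re\int_K\phi\,b\ \ge\ \sigma+\int g|a|. \tag{4}
$$

If $h=0$, then $|a|=|b|$, and (4) contradicts $|\phi|\le g$. Hence $h\ne0$ a.e. by (F1).

Finally, let $f\in B$. Since $\int fh=0$, we have $-\int_K fb=\int fa$. Adding the real part of this identity to (4) gives the first inequality in (2). The second is Hölder's inequality. ∎

*Proof of Theorem 2.* If $\sigma=0$, then $\tau=0$. Otherwise apply (2). The integrand $g|a|+\Re(fa)$ is nonnegative, so $\|f-\phi\|\ge\sigma$ for all $f\in B$. Thus $\tau\ge\sigma$. ∎

We turn to the solutions. The next result applies to every minimizing sequence, and in particular to $(f_N^*)$.

**Theorem 4.** *(H-OPT) has a unique solution $f^*$. If $f_k\in B$ and $\|f_k-\phi\|\to\tau$, then $f_k\to f^*$ weakly\* in $L^\infty(\partial\mathbb D)$ and strongly in $L^r(K)$ for $1\le r<\infty$. If $\tau>0$, then also $f_k\to f^*$ in $L^r(\partial\mathbb D)$ for $1\le r<\infty$.*

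*Proof.* Let $(f_k)$ be a minimizing sequence, and put $e_k=\phi-f_k$ on $K$.

If $\tau=0$, then $e_k\to0$ boundedly and in measure, hence in each $L^r(K)$ with $r<\infty$. The set $B$ is weakly\* compact, and every weak\* cluster point of $(f_k)$ equals $\phi$ on $K$. By (F1), at most one function in $B$ does so. This proves the theorem in this case.

Now let $\tau>0$. Since $\sigma=\tau$, inequality (2) gives

$$
\int\bigl(g|a|+\Re(f_ka)\bigr)\to0,\qquad \Re\int_K e_kb\to\tau. \tag{5}
$$

We show that $(f_k)$ converges in measure on $\partial\mathbb D$. For complex numbers $x$ and $c\neq0$ with $|x|\le\rho$, expanding the square gives

$$
|c|\,\Bigl|x-\rho\,\frac{\bar c}{|c|}\Bigr|^2\le2\rho\,\bigl(\rho|c|-\Re(xc)\bigr). \tag{6}
$$

Take $x=f_k$, $\rho=g$, $c=-a$ and integrate. By (5),

$$
f_k\to-g\,\bar a/|a|\quad\text{in measure on }\{a\ne0\}. \tag{7}
$$

It remains to consider $E=\{a=0\}$. Almost everywhere on $E$ we have $b=h\ne0$. In particular, $E\subset K$ up to a null set.

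*Case $1<p<\infty$.* We have $\|e_k\|\to\tau$ and $\|e_k+e_l\|\ge\Re\int_K(e_k+e_l)b\to2\tau$. By (F2), $(e_k)$ converges in $L^p(K)$.

*Case $p=\infty$.* Use (6) with $x=e_k$, $\rho=\|e_k\|$, $c=b$. The integral of the right-hand side is at most $2\|e_k\|\bigl(\|e_k\|-\Re\int_K e_kb\bigr)$, which tends to zero. So $e_k\to\tau\bar b/|b|$ in measure on $\{b\ne0\}$, and hence on $E$.

*Case $p=1$.* Here $|b|\le1$ and $|e_k|\le2g$, so

$$
\bigl(\Im(e_kb)\bigr)^2\le|e_k|^2-\bigl(\Re(e_kb)\bigr)^2\le4g\,\bigl(|e_k|-\Re(e_kb)\bigr).
$$

By (5), the integral of the right-hand side over $K$ tends to zero. Thus $\Im(f_kh)=\Im(\phi b)-\Im(e_kb)$ converges in measure on $E$. Outside $E$, $\Im(f_kh)$ converges in measure by (7). Being dominated by $g|h|$, it converges in $L^1(\partial\mathbb D)$. Applying (F3) to $(f_k-f_l)h$ shows that $(f_kh)$ is Cauchy in measure. So is $(f_k)$, because $h\ne0$ a.e.

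In all cases $(f_k)$ converges boundedly and in measure, hence weakly\* and in every $L^r(\partial\mathbb D)$ with $r<\infty$. The limit $f^*$ lies in $B$, and passing to an a.e. convergent subsequence shows that $\|f^*-\phi\|\le\tau$. So $f^*$ is a solution. It is the only one, since alternating between two different solutions would give a divergent minimizing sequence. ∎

*Remark.* For $p=1$, [11] asserts convergence of solutions only when $K\ne\partial\mathbb D$, namely weakly on $\partial\mathbb D$ and strongly outside $K$. For this, the case $p=1$ above, and with it (F3), can be skipped. Indeed, $a=h\ne0$ a.e. outside $K$, so (7) gives strong convergence there, and (F1) then leaves only one weak\* cluster point. For every $p$, (7) also shows that $|f^*|=g$ a.e. outside $K$ when $\tau>0$.

## 4 Fully discrete problem

Following [11], we shrink a function that is feasible on the grid until it is feasible on the circle. Equicontinuity supplies the factor.

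**Theorem 5.** *Under the assumptions of Section 2, $\tau_{N,n}\to\tau_N$ as $n\to\infty$ for each fixed $N$.*

*Proof.* The functions $f/g$ with $f\in B_N$ form a bounded subset of a finite-dimensional subspace of $C(\partial\mathbb D)$, so they are equicontinuous. Hence there are $\delta_n\to0$ such that each of them varies by at most $\delta_n$ between consecutive points of $\mathcal X_n$. By (1),

$$
\epsilon_n=\sup_{f\in2B_N}\bigl|T_n(f-\phi)-\|f-\phi\|\bigr|\to0.
$$

Put $\eta_n=\epsilon_n+2\delta_n\|g\|$, and take $n$ so large that $\delta_n\le\frac12$.

Let $0\ne f\in B_{N,n}$ and $M=\max_{\partial\mathbb D}|f|/g$. Then $f/M\in B_N$. The function $|f|/(Mg)$ equals $1$ somewhere and is at most $1/M$ on the grid. Therefore $1\le1/M+\delta_n$, that is, $(1-\delta_n)M\le1$. Consequently every $f\in B_{N,n}$ lies in $2B_N$, and $\tilde f=(1-\delta_n)f$ satisfies

$$
\tilde f\in B_N,\qquad|f-\tilde f|\le2\delta_ng,\qquad\|\tilde f-\phi\|\le T_n(f-\phi)+\eta_n. \tag{8}
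$$

This gives $\tau_N\le\tau_{N,n}+\eta_n$. Conversely, $B_N\subset B_{N,n}$ gives $\tau_{N,n}\le\tau_N+\epsilon_n$. Hence $|\tau_{N,n}-\tau_N|\le\eta_n\to0$. ∎

The proof also shows that $B_{N,n}$ is compact for large $n$. So (FDP) then has a solution whenever its objective is continuous.

**Corollary 6.** *Choose $n_0(N)$ so that $\delta_n,\eta_n\le1/(2N)$ for all $n\ge n_0(N)$, and let $n(N)\ge n_0(N)$. Then $\tau_{N,n(N)}\to\tau$, and any solutions $f^*_{N,n(N)}$ converge to $f^*$ as in Theorem 4.*

*Proof.* The first claim follows from $|\tau_{N,n(N)}-\tau_N|\le1/(2N)$ and Theorem 2. By (8), there are $\tilde f_N\in B$ with

$$
|f^*_{N,n(N)}-\tilde f_N|\le g/N,\qquad\|\tilde f_N-\phi\|\le\tau_N+1/N.
$$

So $(\tilde f_N)$ is a minimizing sequence, and Theorem 4 applies. ∎

Theorems 2, 4 and 5 and Corollary 6 together prove Theorem 1.

## 5 The case $\tau=0$: An example

**Example 7.** *For $p=2$ and $g\equiv3$ there are an arc $K$ and a real symmetric $\phi$ with $\tau=0$ such that $(f_N^*)$ does not converge to $f^*$ in measure on $\partial\mathbb D\setminus K$. With exact quadrature, the same holds for $(f^*_{N,n(N)})$, whatever the grids and the choice of $n(N)$.*

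We construct small functions whose best polynomial approximations on $K$ are large outside $K$, and add them up by a gliding hump argument.

*Step 1: a weight.* For $0<\ell<1$, the function $x=\frac{i(1-z)}{\ell(1+z)}$ maps $\mathbb D$ onto the upper half-plane, and $x=\ell^{-1}\tan(\theta/2)$ for $z=e^{i\theta}$. Let $K=\{z\in\partial\mathbb D:|x|\le1\}$, and write $\|u\|_K$ for the root mean square of $u$ on $K$. Using the principal root, put

$$
S=\frac1{1+\sqrt{1-x^2}}.
$$

As a function of $z$, $S$ is analytic in $\mathbb D$, extends continuously to $\overline{\mathbb D}$, and has real Taylor coefficients. We have $\frac12\le S\le1$ on $K$ and $|S|=1/|x|$ on $\partial\mathbb D\setminus K$.

Let $d\ge1$ and $u\in\mathcal H^\infty_{d+1}$. Then $W=(1-i\ell x)^du$ is a polynomial in $x$ of degree at most $d$, with $|u|\le|W|$ on $\partial\mathbb D$ and $|W|\le2^d|u|$ on $K$. Expand $W$ in the Legendre polynomials $L_j$, which satisfy $|L_j(x)|\le(2\max(1,|x|))^j$ for real $x$. Since $|dx|\le4\,d\theta/|K|$ on $K$, we obtain $|W(x)|\le C^d\max(1,|x|)^d\|u\|_K$ for real $x$, with $C\ge1$ independent of $d$ and $\ell$. Hence

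$$
\|uS^d\|_{L^\infty(\partial\mathbb D)}\le C^d\|u\|_K. \tag{9}
$$

Fix $\ell<1/(8C^2)$.

*Step 2: the building blocks.* For $d=2m$ and $s=(2-z-z^{-1})/4=\sin^2(\theta/2)$, let

$$
P_d=z^m\sum_{m/2\le j\le m}\binom mj s^j(1-s)^{m-j}\in\mathcal H^\infty_{d+1}.
$$

The sum is a binomial tail probability. So $|P_d|\le1$ on $\partial\mathbb D$, and $|P_d|\ge\frac12$ on the left half of the circle, where $s\ge\frac12$. On $K$ we have $s\le\ell^2$, so $|P_d|\le(2\ell)^m$ there.

Since $S>0$ on $K$, the linear system

$$
\Re\int_K(u_dS^d-P_d)\,\bar v=0\qquad\text{for all }v\in\mathcal H^\infty_{d+1}
$$

is positive definite and has a solution $u_d\in\mathcal H^\infty_{d+1}$. Taking $v=u_d$ gives $\|u_d\|_K\le2^d(2\ell)^m$. By (9),

$$
\|u_dS^d\|_{L^\infty(\partial\mathbb D)}\le(8C^2\ell)^m\to0.
$$

Let $\Pi_d$ be the orthogonal projection of $L^2(K)$, viewed as a real Hilbert space, onto $\mathcal H^\infty_{d+1}$. Then $\Pi_d(u_dS^d)=P_d$. Each $\Pi_d$ is a bounded operator on $C(\partial\mathbb D)$. Taking Fejér means of $u_dS^d$ of sufficiently high order, we therefore find polynomials $Q_d$ with real coefficients such that

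$$
Q_d\to0\quad\text{and}\quad\Pi_dQ_d-P_d\to0\qquad\text{uniformly on }\partial\mathbb D.
$$

*Step 3: summation.* Choose even integers $d_1<d_2<\cdots$ so that $|Q_{d_j}|\le2^{-j}$ on $\partial\mathbb D$ and, for all $i<j$, both $\deg Q_{d_i}\le d_j$ and $|\Pi_{d_i}Q_{d_j}|\le2^{-j}$ on $\partial\mathbb D$. Put $\Phi=\sum_{j\ge1}Q_{d_j}$ and $\phi=\Phi|_K$. Then $|\Phi|\le1$, so $\tau=0$ and $f^*=\Phi$. Uniformly on $\partial\mathbb D$,

$$
\Pi_{d_j}\Phi-\Phi=\sum_{i\ge j}\bigl(\Pi_{d_j}Q_{d_i}-Q_{d_i}\bigr)=P_{d_j}+o(1).
$$

For large $j$ and $N=d_j+1$, the unconstrained minimizer $\Pi_{d_j}\Phi$ thus has modulus at most $3$. It is therefore the unique solution of (SDP), and of (FDP) with exact quadrature on any grid. Yet it differs from $f^*$ by at least $\frac12-o(1)$ on the left half of the circle. ∎
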